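# A Three-Halves Law for Solver Errors in Non-Stationary Functional Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional bilevel optimization (FBO) builds hypergradients from two learned functions, an inner predictor and an adjoint. Existing regret guarantees pay $\epsilon_{\rm in}+\epsilon_{\rm adj}$ per round for their suboptimality. We determine, up to logarithmic factors, how much of this price is necessary. For smooth losses and predictors with $m$ outputs, the worst-case price is
$$(\epsilon_{\rm in}+\epsilon_{\rm adj})\min\{1,\sqrt{m\,\epsilon_{\rm in}}\}.$$
For a scalar predictor and equal tolerances this is $\epsilon^{3/2}$, strictly between the plug-in rate $\epsilon$ and the doubly robust rate $\epsilon^2$. Our algorithm, **ProbeFBO**, attains it using only the two existing solvers. Neither its regret nor its number of solver calls depends on the dimension of the outer variable. The matching lower bound holds for all randomized learners, with any finite amount of data, on stationary problems with infinitely smooth losses. With one derivative fewer than the three-halves law requires, the adjoint term still improves by the same factor, but the inner term cannot be improved.

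## 1 Introduction

Hyperparameter selection and model-based reinforcement learning both tune one model through the training of another (Franceschi et al., 2017; Nikishin et al., 2022). Petrulionyte et al. (2024) posed the inner training problem over functions, so that any regression model can act as the inner solver. Bohne et al. (2026) extended this formulation to drifting distributions $\mathbb P_t,\mathbb Q_t$. In rounds $t=1,\dots,T$, their problem is

$$
\begin{aligned}
\min_{\lambda\in\mathbb R^d}\ \mathcal F_t(\lambda)&:=\mathbb E_{\mathbb P_t}\big[\ell_{out}(\lambda,h^\star_{t,\lambda}(x),x,y)\big],\\
h^\star_{t,\lambda}&=\arg\min_{h\in\mathcal H}\ L^{in}_t(\lambda,h):=\mathbb E_{\mathbb Q_t}\big[\ell_{in}(\lambda,h(x),x,y)\big],
\end{aligned}\tag{NS-FBO}
$$

where $h$ takes values in $\mathbb R^m$. Typically $d$ is large and $m$ is small. Their Theorem 5.3 bounds the local regret of their algorithm, SmoothFBO, by

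$$O\Big(\frac{T(Q+\sigma^2)}{w}+V_{1,T}+D_{T,w}+\sum_{t=1}^T(\epsilon_{{\rm in},t}+\epsilon_{{\rm adj},t})\Big).\tag{1}$$

Here $w$ is a window length, $Q$ bounds the objective, $\sigma^2$ is a variance, $V_{1,T}$ measures drift, and $D_{T,w}$ measures the staleness of stored hypergradients.

The last sum comes from the inner and adjoint solvers, and neither a longer window nor slower drift reduces it. If the two networks cannot represent the exact solutions, it grows linearly in $T$. We ask how far any algorithm can reduce it, given the same solvers and access to data.

To state the answer, put $\bar\epsilon=\epsilon_{\rm in}+\epsilon_{\rm adj}$ and

$$\gamma=\min\{1,\sqrt{m\epsilon_{\rm in}}\},\qquad 
\mathcal E_p=\begin{cases}\gamma\bar\epsilon+\epsilon_{\rm in},&p=2,\\ \gamma\bar\epsilon,&p\ge3,\end{cases}\tag{2}$$

where $p$ counts the bounded derivatives of the outer loss and of the inner gradient. We prove three results.

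1. ProbeFBO pays $O(\mathcal E_p\log(e/\gamma))$ per round for solver errors, in every outer dimension $d$ (Theorem 4.4).
2. Every learner that makes $N$ solver calls pays $\Omega(\gamma\bar\epsilon/\sqrt{\log 4N})$ per round on some problem, however large $p$ is (Theorem 5.2).
3. For $p=2$, every learner pays $\Omega(\epsilon_{\rm in})$ per round on some problem, even with unlimited solver calls (Theorem 5.3).

*Section 2* discusses earlier work and *Section 3* fixes the model. *Section 4* presents the algorithm and *Section 5* the lower bounds. The proofs are in the Appendix.

## 2 Related Work

**Functional bilevel optimization.** The bound $O(\epsilon_{\rm in}+\epsilon_{\rm adj})$ on the squared bias of the plug-in hypergradient is Lemma E.4 of Petrulionyte et al. (2024), and it produces the last term of (1). We know of no earlier dimension-free improvement from these two tolerances alone, and of no lower bound in terms of them that covers all algorithms.

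**Online bilevel optimization.** Windowed local regret is due to Hazan et al. (2017). Lin et al. (2023) and Bohne et al. (2024) analyze parametric bilevel variants. Guan et al. (2024) and Jia et al. (2026) prove lower bounds in terms of drift, noise or window length. These do not address the error of a learned inner function.

**Debiasing and structure-agnostic bounds.** Orthogonal scores reduce first-order estimation errors to products of errors (Chernozhukov et al., 2018). El Khoury et al. (2026) develop this approach for bilevel gradients, and our Lemma 4.1 is an instance of the same principle. The correction involves derivatives of the solutions with respect to $\lambda$, for which the FBO solvers give no guarantee. Our contribution is to determine how well that correction can be recovered from the solvers.

Minimax theory relative to black-box estimates was introduced by Balakrishnan et al. (2023). In that framework, Jin and Syrgkanis (2024) show that the product rate is optimal for treatment effects. Like these works and Robins et al. (2009), we hide a signal in many small cells of the input space.

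**Optimization from inexact values.** We use Gaussian smoothing (Nesterov and Spokoiny, 2017). Under adversarial value errors, efficient methods in general lose a power of $d$; see Jin et al. (2018), whose hidden-direction argument we adapt. We avoid that loss by choosing probe directions from data. This resembles active subspaces (Constantine et al., 2014), and repeated halving of an eigenspace appears in Hardt and Talwar (2010).

## 3 Preliminaries

### 3.1 Functional Bilevel Optimization

Let $\nu_t$ be the $x$-marginal of $\mathbb Q_t$, let $\mathcal H=L_2(\nu_t;\mathbb R^m)$, and write $v$ for the second argument of the losses. We work in the class $\mathcal C_p(K)$ defined in Appendix A.1. Its main conditions are that $\ell_{in}$ is strongly convex in $v$, and that $\ell_{out}$ and $\partial_v\ell_{in}$ have $p$ bounded derivatives in $(\lambda,v)$. The case $p=2$ is the usual smoothness level in bilevel analysis (Ghadimi and Wang, 2018). No smoothness in $x$ is assumed. Throughout, $C$ denotes constants that depend only on $K$.

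Let $\xi=(x,y,x',y')\sim\mathbb P_t\times\mathbb Q_t$. Given $\lambda$ and a pair of functions $z=(h,a)$, we evaluate $\ell_{out}$ at $(\lambda,h(x),x,y)$ and $\ell_{in}$ at $(\lambda,h(x'),x',y')$. The adjoint objective and the plug-in hypergradient are

$$L_t^{adj}(\lambda,h,a)=\mathbb E_\xi\Big[\tfrac12a(x')^\top\partial_v^2\ell_{in}\,a(x')+a(x)^\top\partial_v\ell_{out}\Big],$$
$$G(\lambda,z;\xi)=\partial_\lambda\ell_{out}+\partial_{\lambda v}\ell_{in}\,a(x').$$

Let $a^\star_{t,\lambda}$ minimize $L_t^{adj}(\lambda,h^\star_{t,\lambda},\cdot)$. At $z^\star_{t,\lambda}=(h^\star_{t,\lambda},a^\star_{t,\lambda})$, the mean of $G$ is $\nabla\mathcal F_t(\lambda)$. The routine FuncGrad in SmoothFBO evaluates $G$ at approximate solutions, which we model as follows.

**Definition 3.1 (Solver Oracle).** A call $\mathcal O_t(\lambda)$ returns functions $(\hat h,\hat a)$ with $\|\hat h(x)\|\le1$ such that, conditionally on the history and on $\lambda$,

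$$\mathbb E\big[L_t^{in}(\lambda,\hat h)-\min_hL_t^{in}(\lambda,h)\big]\le\epsilon_{{\rm in},t},$$
$$\mathbb E\big[L_t^{adj}(\lambda,\hat h,\hat a)-\min_aL_t^{adj}(\lambda,\hat h,a)\big]\le\epsilon_{{\rm adj},t}.$$

The tolerances $\epsilon_{{\rm in},t}\in(0,1]$ and $\epsilon_{{\rm adj},t}\in[0,1]$ are known. They apply to every call, whereas (1) uses them only at the iterates. The errors may be systematic, so repeating a call need not reduce them.

### 3.2 Online Bilevel Optimization

The distributions are fixed before play begins. A *learner* knows the pointwise losses. In round $t$ it may adaptively sample from $\mathbb P_t$ and $\mathbb Q_t$ and call $\mathcal O_t$, and it plays a point $\lambda_t$. It may randomize, store everything and compute without limit.

Following Bohne et al. (2026), set $\mathcal F_t=0$ for $t<1$ and $\mathcal F_{t,w}=\frac1w\sum_{i=0}^{w-1}\mathcal F_{t-i}$, where $1\le w\le T$. The regret and the variation are

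$$\mathrm{BLR}_w(T)=\sum_{t=1}^T\|\nabla\mathcal F_{t,w}(\lambda_t)\|^2,\qquad V_{1,T}=\sum_{t=1}^{T-1}\|\mathcal F_{t+1}-\mathcal F_t\|_\infty .$$

## 4 ProbeFBO: A Dimension-Free Corrected FBO Algorithm

Fix a round and a point $\lambda$, and drop the index $t$. We project the values of every returned adjoint onto the ball of radius $K^3$, which contains the values of the exact adjoint. Let $\hat z=(\hat h,\hat a)$ be the oracle's answer at $\lambda$.

Set $\kappa=1$ if $p\ge3$ and $\epsilon_{\rm adj}\le\sqrt{\epsilon_{\rm in}}$, and set $\kappa=0$ otherwise. Define
$$Z(u)=(h^\star_{\lambda+u},\,\kappa a^\star_{\lambda+u})\in\mathcal H^2,$$
and let $J(u):\mathbb R^d\to\mathcal H^2$ be its derivative. The *residual* is $r=(r_1,r_2)$, where $r_1$ is the $\mathcal H$-gradient of $L^{adj}(\lambda,\hat h,\cdot)$ at $\hat a$, and $r_2$ is that of $L^{in}(\lambda,\cdot)$ at $\hat h$.

**Lemma 4.1 (Orthogonal Correction).** The vector $R=\mathbb E_\xi G(\lambda,\hat z;\xi)+J(0)^*r-\nabla\mathcal F(\lambda)$ satisfies $\|R\|\le C$ and $(\mathbb E\|R\|)^2\le C\mathcal E_p$.

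It therefore suffices to estimate $J(0)^*r$, the gradient at zero of $u\mapsto\langle r,Z(u)\rangle$. Although $r$ is unknown, its inner products can be sampled. For a test pair $z'=(h',a')$, put

$$\psi(z';\xi)=h'(x)^\top\partial_v\ell_{out}+h'(x')^\top\partial_v^2\ell_{in}\,\hat a(x')+\kappa\,a'(x')^\top\partial_v\ell_{in},$$

with the losses evaluated at $\lambda$ and $\hat h$. Then $\mathbb E_\xi\psi(z';\xi)=\langle r,(h',\kappa a')\rangle$.

Calling the oracle at isotropic perturbations $\lambda+u$ would lead to a factor $\sqrt{d\epsilon_{\rm in}}$, which is useless for large $d$. To choose better directions, we use the $d\times3m$ matrix

$$B(\lambda,z;\xi)=\big[\ \partial_{\lambda v}\ell_{in}\ \big|\ \kappa\,\partial_{\lambda v}\ell_{out}\ \big|\ \kappa\,\partial_{\lambda v}\big(a(x')^\top\partial_v\ell_{in}\big)\ \big].$$

Write $B_u=B(\lambda+u,z^\star_{\lambda+u};\xi)$ and $W_u=\big[\,B_u-B_0\ \big|\ \min\{1,\|u\|\}B_0\,\big]$.

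**Lemma 4.2 (Samples Dominate the Jacobian).** We have $\|B_u\|\le C$ and $\|W_u\|\le C\min\{1,\|u\|\}$. For all $u,e\in\mathbb R^d$,
$$\|J(0)e\|^2\le C\,\mathbb E_\xi\|B_0^\top e\|^2,\qquad \|(J(u)-J(0))e\|^2\le C\,\mathbb E_\xi\|W_u^\top e\|^2 .$$

Suppose we probe a $D$-dimensional subspace with variance $\tau^2$ per coordinate. Since $W_u$ has rank at most $6m$, its second-moment matrix has trace $O(m\tau^2D)$. On half of the subspace, the squared smoothing error is therefore only $O(m\tau^2)$, and samples identify that half. We keep the estimate there and probe again within the other half. Balancing $m\tau^2$ against the solver contribution $\epsilon_{\rm in}/\tau^2$ gives $\gamma$.

Accordingly, set

$$\tau^2=\frac\gamma m,\qquad n=\Big\lceil\frac m{\epsilon_{\rm in}}\Big\rceil,\qquad d_1=\min\Big\{d,\Big\lfloor\frac m\gamma\Big\rfloor\Big\},\qquad d_{j+1}=\begin{cases}\lfloor d_j/2\rfloor,&d_j>m,\\0,&d_j\le m.\end{cases}$$

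The last index $k$ with $d_k>0$ satisfies $k\le2+\log_2(1/\gamma)$. Given an orthogonal projector $P_j$, a *level-$j$ probe* draws $u\sim\mathcal N(0,\tau^2P_j)$, then calls $z'=\mathcal O(\lambda+u)$, and then draws a fresh $\xi$.

**Algorithm 1: ProbeGrad$(\lambda)$**

1. Call $\hat z=\mathcal O(\lambda)$, draw $\xi$, and set $G_0=G(\lambda,\hat z;\xi)$. If $\gamma=1$, return $G_0$.
2. *Level 0.* Draw $\xi_1,\dots,\xi_n$. Set $\hat W_i=B(\lambda,\hat z;\xi_i)$ and $\hat M_0=\frac1n\sum_i\hat W_i\hat W_i^\top$. Let $P_0=I$, and let $P_1$ project onto $d_1$ leading eigenvectors of $\hat M_0$.
3. For $j=1,\dots,k$:
   - *Split.* Make $n$ level-$j$ probes $(u_i,z'_i,\xi_i)$. Set
   $$\hat W_i=\big[\,B(\lambda+u_i,z_i';\xi_i)-B(\lambda,\hat z;\xi_i)\ \big|\ \min\{1,\|u_i\|\}B(\lambda,\hat z;\xi_i)\,\big]$$
   and $\hat M_j=\frac1n\sum_i\hat W_i\hat W_i^\top$. Let $P_{j+1}$ project onto $d_{j+1}$ leading eigenvectors of $P_j\hat M_jP_j$ within the range of $P_j$.
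   - *Correct.* Make $n$ new level-$j$ probes and set
   $$c_j=\frac1{n\tau^2}\sum_{i=1}^n\psi(z_i';\xi_i)\,(P_j-P_{j+1})u_i .$$
4. Return $\hat G=G_0+\sum_{j=1}^kc_j$.

The algorithm uses at most $N_0=O\big(m\epsilon_{\rm in}^{-1}\log(e/\gamma)\big)$ calls and samples, whatever the value of $d$.

**Lemma 4.3 (Bias and Second Moment).** Conditionally on the history before ProbeGrad starts,
$$\|\mathbb E\hat G-\nabla\mathcal F(\lambda)\|^2\le C\,\mathcal E_p\log(e/\gamma),\qquad\mathbb E\|\hat G\|^2\le C .$$

**ProbeFBO** starts at $\lambda_1=0$ and updates $\lambda_{t+1}=\lambda_t-\alpha\,\mathrm{ProbeGrad}(\lambda_t)$. Write $\gamma_t$ and $\mathcal E_{p,t}$ for the quantities (2) in round $t$.

**Theorem 4.4.** On every problem in $\mathcal C_p(K)$ with $V_{1,T}\le V$, ProbeFBO with $\alpha=\sqrt{(1+V)/T}$ satisfies
$$\mathbb E[\mathrm{BLR}_w(T)]\le C\Big(\sqrt{T(1+V)}+wV+\sum_{t=1}^T\mathcal E_{p,t}\log\frac e{\gamma_t}\Big).$$

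ProbeGrad can also replace FuncGrad inside SmoothFBO. The proof of (1) uses the estimator only through its conditional bias and its variance. Under the remaining hypotheses of (1), Lemma 4.3 therefore replaces its last sum by $\sum_t\mathcal E_{p,t}\log(e/\gamma_t)$, with $\sigma^2\le C$.

For stationary problems with constant tolerances, one call per round at the played point is enough. Spread $s$ steps of ProbeFBO over $sN_0$ rounds, and then always play one of its $s$ iterates, chosen uniformly. Gradients are bounded, so Theorem 4.4 with $w=1$ and $s=\lceil\sqrt T\rceil$ gives regret at most $C\big(N_0\sqrt T+T^{3/4}+T\mathcal E_p\log(e/\gamma)\big)$.

## 5 Lower Bounds with Approximate Solvers

In this section the tolerances are constant in time. The hard problems are stationary, with $\mathbb P_t=\mathbb Q_t$, and their oracles are deterministic. Their objectives are bounded on every ball, so confining the iterates to a bounded domain does not evade the bounds.

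We first record that SmoothFBO does pay the full price in (1). The improvement in Section 4 thus requires a different estimator.

**Proposition 5.1.** There is a problem with $d=m=1$, belonging to $\mathcal C_p(4)$ for every $p$, on which SmoothFBO with FuncGrad, started at $0$ with any step size, has $\mathrm{BLR}_w(T)\ge(T-w+1)\bar\epsilon$.

**Theorem 5.2 (All Learners, Any Smoothness).** For every $p\ge2$ there is a constant $K_p$ with the following property. Let $m,N,N'\ge1$ and
$$d\ \ge\ d_0:=\max\Big\{m,\Big\lceil\sqrt{2m\log(4N)/\epsilon_{\rm in}}\Big\rceil\Big\}.$$
For every learner that uses at most $N$ calls and $N'$ samples in total, there are a problem in $\mathcal C_p(K_p)$ and a solver oracle such that
$$\mathbb E[\mathrm{BLR}_w(T)]\ \ge\ \frac{T-w+1}{3000}\,(\epsilon_{\rm in}+\epsilon_{\rm adj})\min\Big\{1,\sqrt{\frac{m\epsilon_{\rm in}}{\log 4N}}\Big\}.$$

The bound does not depend on $N'$. For $m=1$ and equal tolerances $\epsilon$, an average regret of order $\epsilon^{3/2+\eta}$ over $T\ge 2w$ rounds requires $\exp(\Omega(\epsilon^{-2\eta}))$ calls. For $m\ge\log(4N)/\epsilon_{\rm in}$, the last term of (1) is optimal up to a constant.

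**Theorem 5.3 (All Learners, Two Derivatives).** There is an absolute constant $K$ such that, for all $d,m,N'\ge1$, every learner with at most $N'$ samples and any number of calls has
$$\mathbb E[\mathrm{BLR}_w(T)]\ge(T-w+1)\,\epsilon_{\rm in}/32$$
for some problem in $\mathcal C_2(K)$ and some solver oracle. This holds even when $\epsilon_{\rm adj}=0$.

Combining Theorems 4.4, 5.2 and 5.3 gives the minimax rate whenever the solver errors dominate.

**Corollary 5.4.** Fix $p\ge2$ and a sufficiently large $K$. Suppose that $T\ge2w$, $1+V\le T\mathcal E_p^2$ and $wV\le T\mathcal E_p$. Allow the learner $N\ge TN_0$ calls and $N'\ge TN_0$ samples. Its minimax expected regret $\mathfrak R$, over all dimensions $d$, all problems in $\mathcal C_p(K)$ with $V_{1,T}\le V$, and all solver oracles, satisfies
$$\frac{c\,T\mathcal E_p}{\sqrt{\log 4N}}\ \le\ \mathfrak R\ \le\ C\,T\mathcal E_p\log\frac e\gamma$$
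for an absolute constant $c>0$.

## 6 Conclusion

For smooth losses, the solver term in the regret of SmoothFBO can be multiplied by $\min\{1,\sqrt{m\epsilon_{\rm in}}\}$, and this is the limit up to logarithms. The gain is governed by the number of outputs of the predictor and survives in every outer dimension. With only two derivatives, the gain applies to the adjoint error alone.

We have not closed the logarithmic gap, and we do not claim that the drift terms or the number of calls in Theorem 4.4 are optimal. ProbeGrad is much more expensive than FuncGrad, and we have not tested it experimentally.

## A Convergence Analysis

### A.1 Assumptions

Data lie in Euclidean spaces, and the losses are measurable and integrable. Norms of matrices and derivatives are operator norms unless marked otherwise. For $p\ge2$ and $K\ge1$, a problem belongs to $\mathcal C_p(K)$ if the following hold for all $t,\lambda,x,y$.

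1. **Strong convexity.** $\partial_v^2\ell_{in}\succeq K^{-1}I$ for all $v$.
2. **Bounded predictions.** The minimizer $h^\star_{t,\lambda}(x)$ of $v\mapsto\mathbb E_{\mathbb Q_t}[\ell_{in}\mid x]$ has norm at most $1$. The radius is a normalization.
3. **Smoothness.** The maps $\ell_{out}$ and $\partial_v\ell_{in}$ are $C^p$ in $(\lambda,v)$. For $\|v\|\le2$, their derivatives of orders $1,\dots,p$, and $\partial_v\ell_{in}$ itself, have norm at most $K$.
4. **Initial value.** $\ell_{out}\ge0$ and $\ell_{out}(0,0,x,y)\le K$.
5. **Overlap.** The $x$-marginal of $\mathbb P_t$ has a density $\varrho_t\le K$ with respect to $\nu_t$.

### A.2 Preliminary Lemmas

Fix a round. Define the pointwise quantities
$$f(\lambda,v,x)=\varrho(x)\,\mathbb E_{\mathbb P}[\ell_{out}\mid x],\qquad q(\lambda,v,x)=\mathbb E_{\mathbb Q}[\partial_v\ell_{in}\mid x],\qquad\Psi(\lambda,v,a,x)=f+a^\top q .$$
Write $H=\partial_vq\succeq K^{-1}I$ and $S=\partial_v^2\Psi$. The exact pair $z^\star_\lambda(x)$ solves
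$$\partial_a\Psi=q=0,\qquad\partial_v\Psi=\partial_vf+Ha=0.\tag{3}$$
Hence $\|a^\star_\lambda(x)\|\le K^3$.

By the implicit function theorem, $z^\star_\lambda(x)$ is $C^1$ in $\lambda$. Its derivative $(\dot h,\dot a)$ in a direction $e$ satisfies
$$\partial_\lambda q\,e+H\dot h=0,\qquad\partial_{v\lambda}\Psi\,e+S\dot h+H\dot a=0.\tag{4}$$
Thus $\|\dot h\|+\|\dot a\|\le C\|e\|$, uniformly in $x$. Since $\mathcal F(\lambda)=\int\Psi(\lambda,z^\star_\lambda(x),x)\,d\nu$, equation (3) gives
$$\nabla\mathcal F(\lambda)=\int\partial_\lambda\Psi(\lambda,z^\star_\lambda(x),x)\,d\nu .$$
This gradient is bounded by $C$ and is $L$-Lipschitz for some $L\le C$.

**Lemma A.1.** For a call at any point $\lambda$, let $\delta_h=\|\hat h-h^\star_\lambda\|_{\mathcal H}$ and $\delta_a=\|\hat a-a^\star_\lambda\|_{\mathcal H}$, after projecting $\hat a$. Conditionally on the history and on $\lambda$,
$$\mathbb E\delta_h^2\le C\epsilon_{\rm in},\qquad\mathbb E\delta_a^2\le C\bar\epsilon .$$
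The residual satisfies $\|r\|\le C$, $\mathbb E\|r_1\|^2\le C\bar\epsilon$ and $\mathbb E\|r_2\|^2\le C\epsilon_{\rm in}$.

*Proof.* The inner and adjoint objectives are $K^{-1}$-strongly convex on $\mathcal H$. This gives the first bound. It also places the unprojected $\hat a$ within mean squared distance $2K\epsilon_{\rm adj}$ of the minimizer of $L^{adj}(\lambda,\hat h,\cdot)$.

That minimizer is $-H^{-1}\partial_vf$ evaluated at $v=\hat h(x)$. This expression is $C$-Lipschitz in $v$, so the minimizer lies within $C\delta_h$ of $a^\star_\lambda$. Projection does not increase the distance to $a^\star_\lambda$, which proves the second bound.

Finally, $r_1(x)=\partial_v\Psi(\lambda,\hat z(x),x)$ and $r_2(x)=q(\lambda,\hat h(x),x)$. Both are bounded. By (3) and Lipschitz continuity, $\|r_1\|\le C(\delta_h+\delta_a)$ and $\|r_2\|\le C\delta_h$. ∎

**Proof of Lemma 4.1.** Fix a unit vector $e$, and let $(\dot h,\dot a)$ be as in (4). Define
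$$\phi_x(v,a)=e^\top\partial_\lambda\Psi+\dot h(x)^\top\partial_v\Psi+\kappa\,\dot a(x)^\top q,$$
with the right side evaluated at $(\lambda,v,a,x)$. By (3),
$$e^\top R=\int\big[\phi_x(\hat z(x))-\phi_x(z^\star_\lambda(x))\big]\,d\nu .$$

The function $\phi_x$ is affine in $a$, with coefficient $\partial_\lambda q\,e+\partial_vq\,\dot h$. This coefficient is $C$-Lipschitz in $v$, and it vanishes at $v=h^\star_\lambda(x)$ by (4). Replacing $\hat a$ by $a^\star_\lambda$ therefore changes the integral by at most $C\delta_h\delta_a$.

The remaining map $v\mapsto\phi_x(v,a^\star_\lambda(x))$ is $C$-Lipschitz. Since $\delta_a\le C$, we obtain $\|R\|\le C\delta_h\le C$ in all cases.

If $\kappa=1$, then $p\ge3$, and this map has a $C$-Lipschitz gradient. The gradient vanishes at $h^\star_\lambda(x)$ by the second equation of (4). Hence $\|R\|\le C\delta_h(\delta_h+\delta_a)$. Cauchy–Schwarz and Lemma A.1 give $(\mathbb E\|R\|)^2\le C\epsilon_{\rm in}\bar\epsilon\le C\gamma\bar\epsilon$.

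If $\kappa=0$, then $(\mathbb E\|R\|)^2\le C\epsilon_{\rm in}$, which suffices for $p=2$. For $p\ge3$, the choice $\kappa=0$ means that $\epsilon_{\rm adj}>\sqrt{\epsilon_{\rm in}}$. Since $\gamma\ge\sqrt{\epsilon_{\rm in}}$, it follows that $\epsilon_{\rm in}\le\gamma\bar\epsilon$. ∎

**Proof of Lemma 4.2.** Consider pairs $z,\tilde z$ whose predictor values have norm at most $1$ and whose adjoint values have norm at most $K^3$. By Assumption 3, $B$ is bounded on such pairs, and
$$\|B(\lambda,z;\xi)-B(\tilde\lambda,\tilde z;\xi)\|\le C\big(\|\lambda-\tilde\lambda\|+\|(h-\tilde h)(x)\|+\|(h-\tilde h)(x')\|+\kappa\|(a-\tilde a)(x')\|\big).\tag{5}$$
Third derivatives are needed here only when $\kappa=1$. Since $z^\star_\lambda(x)$ is uniformly Lipschitz in $\lambda$, the bounds on $\|B_u\|$ and $\|W_u\|$ follow.

Solving (4) at $\lambda+u$ gives $(J(u)e)(x)=-\Gamma_u(x)\,b_u(x)$, where
$$\Gamma_u=\begin{pmatrix}H^{-1}&0\\-\kappa H^{-1}SH^{-1}&H^{-1}\end{pmatrix},\qquad b_u=\begin{pmatrix}\partial_\lambda q\,e\\ \kappa\,\partial_{v\lambda}\Psi\,e\end{pmatrix}.$$
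Uniformly in $x$, we have $\|\Gamma_u\|\le C$ and $\|\Gamma_u-\Gamma_0\|\le C\min\{1,\|u\|\}$.

Let $B_u^{(1)},B_u^{(2)},B_u^{(3)}$ be the three blocks of $B_u$. Conditioning each block on its own input variable gives
$$b_u(x)=\Big(\mathbb E_{\mathbb Q}[B_u^{(1)\top}e\mid x],\ \ \varrho(x)\,\mathbb E_{\mathbb P}[B_u^{(2)\top}e\mid x]+\mathbb E_{\mathbb Q}[B_u^{(3)\top}e\mid x]\Big).$$
By Jensen's inequality and $\varrho^2\le K\varrho$,
$$\int\|b_0\|^2d\nu\le C\,\mathbb E_\xi\|B_0^\top e\|^2,\qquad\int\|b_u-b_0\|^2d\nu\le C\,\mathbb E_\xi\|(B_u-B_0)^\top e\|^2 .$$
The first claim follows. The second follows from
$$(J(u)-J(0))e=-\Gamma_u(b_u-b_0)-(\Gamma_u-\Gamma_0)b_0.\qquad∎$$

### A.3 Analysis of Algorithm 1

Expectations in this subsection are conditional on the history before ProbeGrad starts. When $\gamma<1$, put $\Pi_j=P_j-P_{j+1}$ for $0\le j\le k$. These projectors are mutually orthogonal and sum to $I$. Define
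$$M_0=\mathbb E_\xi[B_0B_0^\top],\qquad M_j=\mathbb E_{u\sim\mathcal N(0,\tau^2P_j)}\mathbb E_\xi[W_uW_u^\top]\quad(j\ge1).$$
For $j\ge1$, the matrix $M_j$ is random through $P_j$.

**Lemma A.2.** If $\gamma<1$, then $\mathbb E\|\Pi_jM_j\Pi_j\|\le C\gamma$ for $0\le j\le k$.

*Proof.* Let $W^\circ_i$ be the matrix $\hat W_i$ computed with exact solutions in place of the oracle's answers. Given the history before level $j$, the $W_i^\circ$ are i.i.d., and $W_i^\circ W_i^{\circ\top}$ has mean $M_j$. Each has norm at most $C$ and at most $6m$ columns, so $\|W^\circ_iW_i^{\circ\top}\|_F^2\le Cm$. Hence $M_j^\circ=\frac1n\sum_iW_i^\circ W_i^{\circ\top}$ satisfies
$$\mathbb E\|M_j^\circ-M_j\|_F\le C\sqrt{m/n}\le C\gamma .$$

Each $\xi_i$ is drawn after the oracle answers evaluated on it. So (5), overlap and Lemma A.1 give
$$\mathbb E\|\hat W_i-W_i^\circ\|^2\le C(\epsilon_{\rm in}+\kappa\bar\epsilon)\le C\gamma,\tag{6}$$
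where we used $\kappa\bar\epsilon\le2\sqrt{\epsilon_{\rm in}}$. Moreover,
$$M_j^\circ\preceq2\hat M_j+\frac2n\sum_i\|\hat W_i-W_i^\circ\|^2\,I .$$
It therefore suffices to show that $\mathbb E\|\Pi_j\hat M_j\Pi_j\|\le C\gamma$.

We may assume $\Pi_j\ne0$. Then $\|\Pi_j\hat M_j\Pi_j\|$ is the $(d_{j+1}+1)$-th largest eigenvalue of $P_j\hat M_jP_j$. Bounding it both by the norm and through the trace gives
$$\|\Pi_j\hat M_j\Pi_j\|\le\min\Big\{1,\frac{6m}{d_{j+1}+1}\Big\}\cdot\frac1n\sum_i\|\hat W_i\|^2 .$$

For $j=0$, we have $d_1+1>m/\gamma$ and $\|\hat W_i\|\le C$, which proves the claim.

For $j\ge1$, the minimum is at most $\min\{1,12m/d_j\}$, both when $d_j>m$ and when $d_j\le m$. Lemma 4.2 and (6) give $\mathbb E\|\hat W_i\|^2\le C(\tau^2d_j+\gamma)$. The expectation is thus at most $C(m\tau^2+\gamma)\le C\gamma$. ∎

**Proof of Lemma 4.3.** If $\gamma=1$, the output is bounded and its bias is $\mathbb E[R-J(0)^*r]$. Lemmas 4.1 and A.1 then give the claim. Assume from now on that $\gamma<1$, so that $\epsilon_{\rm in}/\tau^2=\gamma$.

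*One probe.* Let $X=\tau^{-2}\psi(z';\xi)\Pi_ju$ be one of the $n$ terms averaged in $c_j$. Let $\mathcal G$ be the history just before $u$ is drawn; it determines $r$, $P_j$ and $\Pi_j$. Put $\hat Z=(h',\kappa a')$ and $\bar J_j=\mathbb E_{u\sim\mathcal N(0,\tau^2P_j)}J(u)$. Averaging over $\xi$ and applying Gaussian integration by parts to $u\mapsto\langle r,Z(u)\rangle$ gives
$$\mathbb E[X\mid\mathcal G]=\Pi_j\bar J_j^*r+\eta,\qquad\eta=\tau^{-2}\,\mathbb E\big[\langle r,\hat Z-Z(u)\rangle\,\Pi_ju\mid\mathcal G\big].$$

Let $U=\epsilon_{\rm in}\|r_1\|^2+\bar\epsilon\|r_2\|^2$. By Lemma A.1,
$$\mathbb E\big[\langle r,\hat Z-Z(u)\rangle^2\mid\mathcal G\big]\le CU,\qquad\mathbb EU\le C\epsilon_{\rm in}\bar\epsilon .$$
For every unit vector $e$, we have $\mathbb E[(e^\top\Pi_ju)^2\mid\mathcal G]\le\tau^2$. Applying Cauchy–Schwarz to $e^\top\eta$ and maximizing over $e$ yields
$$\|\eta\|^2\le CU/\tau^2,\tag{7}$$
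with no dimension factor.

By Lemma 4.2 and Jensen's inequality,
$$\|\Pi_j(\bar J_j-J(0))^*r\|^2\le C\|r\|^2\|\Pi_jM_j\Pi_j\|,\qquad\|\Pi_0J(0)^*r\|^2\le C\|r\|^2\|\Pi_0M_0\Pi_0\|.\tag{8}$$

*Summing the levels.* Let $\bar c_j$ be the average of the $n$ conditional means $\mathbb E[X\mid\mathcal G]$ at level $j$. It lies in the range of $\Pi_j$. Put
$$\Delta=\sum_{j=1}^k\bar c_j-J(0)^*r,\qquad Y=\sum_{j=0}^k\|\Pi_jM_j\Pi_j\| .$$
Orthogonality of the $\Pi_j$, together with (7) and (8), gives
$$\|\Delta\|^2\le C\|r\|^2Y+CkU/\tau^2 .$$

By Lemma A.2, $\mathbb EY\le C(k+1)\gamma$. Take square roots in the last display, then take expectations and apply Cauchy–Schwarz. This gives
$$(\mathbb E\|\Delta\|)^2\le C\,\mathbb E\|r\|^2\,\mathbb EY+Ck\,\mathbb EU/\tau^2\le C(k+1)\gamma\bar\epsilon.\tag{9}$$
Using $\|r\|\le C$ instead gives $\mathbb E\|\Delta\|^2\le C(k+1)\gamma\le C$.

*The centered part.* We have $\hat G=\nabla\mathcal F(\lambda)+R+\Delta+\zeta$, where
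$$\zeta=G_0-\mathbb E_\xi G(\lambda,\hat z;\xi)+\sum_{j=1}^k(c_j-\bar c_j)$$
is a sum of martingale differences. Since $|\psi|\le C$, a level-$j$ term satisfies $\mathbb E\|X\|^2\le Cd_j/\tau^2$. Also $\sum_jd_j\le2m/\gamma$. Hence
$$\mathbb E\|\zeta\|^2\le C+\frac{C}{n\tau^2}\sum_jd_j\le C+\frac{Cm}{n\epsilon_{\rm in}}\le C .$$
This proves the bound on the second moment. The bias equals $\mathbb E[R+\Delta]$. It is bounded by Lemma 4.1 and (9), because $k+1\le C\log(e/\gamma)$. ∎

### A.4 Convergence Theorem

**Proof of Theorem 4.4.** Let $g_t=\nabla\mathcal F_t(\lambda_t)$, and let $\beta_t$ be the conditional bias of the estimate in round $t$. We have $\langle g_t,g_t+\beta_t\rangle\ge\frac12\|g_t\|^2-\frac12\|\beta_t\|^2$. Smoothness and Lemma 4.3 therefore give
$$\mathbb E\mathcal F_t(\lambda_{t+1})\le\mathbb E\mathcal F_t(\lambda_t)-\frac\alpha2\mathbb E\|g_t\|^2+\frac\alpha2\mathbb E\|\beta_t\|^2+C\alpha^2 .$$

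Since $\mathcal F_1(0)\le2K$ and $\mathcal F_T\ge0$, the sum of $\mathcal F_t(\lambda_t)-\mathcal F_t(\lambda_{t+1})$ over $t$ is at most $2K+V$. Hence
$$\sum_t\mathbb E\|g_t\|^2\le C\Big(\frac{1+V}\alpha+\alpha T+\sum_t\mathcal E_{p,t}\log\frac e{\gamma_t}\Big).$$

To pass to the window, let
$$\Phi_t=\mathcal F_{t,w}-\frac{\min(t,w)}w\mathcal F_t=\frac1w\sum_{0\le i<\min(t,w)}(\mathcal F_{t-i}-\mathcal F_t).$$
Then $\sum_t\|\Phi_t\|_\infty\le wV$. Each $\Phi_t$ is $2L$-smooth, so a gradient step of size $1/(2L)$ lowers it by at least $\|\nabla\Phi_t\|^2/(4L)$. Thus $\|\nabla\Phi_t\|^2\le8L\|\Phi_t\|_\infty$ everywhere, and
$$\mathrm{BLR}_w(T)\le2\sum_t\|g_t\|^2+16LwV .$$
Substituting the value of $\alpha$ completes the proof. ∎

## B Lower Bound Analysis

Put $\delta_1=\sqrt{\epsilon_{\rm in}}$, $\delta_2=\sqrt{\epsilon_{\rm adj}}$ and $\delta=\delta_1+\delta_2$, so that $\bar\epsilon\le\delta^2\le4$. For a stationary objective $\mathcal F$, we have $\mathcal F_{t,w}=\mathcal F$ whenever $t\ge w$.

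### B.1 Proof of Proposition 5.1

Take $\ell_{in}=\frac12(v-\sin\lambda)^2$ and $\ell_{out}=\frac12(v-\delta)^2$. At $\lambda=0$, let the oracle return the constant functions $(\delta_1,0)$, whose suboptimalities are $\epsilon_{\rm in}/2$ and $\epsilon_{\rm adj}/2$. Elsewhere let it return the exact pair.

Every plug-in hypergradient at $0$ vanishes, so SmoothFBO never moves. However, $\mathcal F(\lambda)=\frac12(\sin\lambda-\delta)^2$, and so $|\mathcal F'(0)|^2=\delta^2\ge\bar\epsilon$. ∎

### B.2 Proof of Theorem 5.2

We may take $d=d_0$, because the losses can ignore further coordinates.

**Losses.** Let $\rho(\lambda)=\sqrt{1+\|\lambda\|^2}$ and $\varphi(\lambda)=\nabla\rho(\lambda)=\lambda/\rho(\lambda)$. A label is a triple $y=(A,b,b')$, with $A\in\mathbb R^{m\times d}$ and $b,b'\in\mathbb R^m$, each of norm at most $1$. Set
$$\ell_{in}=\tfrac12\|v-A\varphi(\lambda)-b\|^2,\qquad\ell_{out}=\tfrac12\|v-b'\|^2+\rho(\lambda).$$

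On any line parametrized at unit speed, $\rho$ is a translate of $s\mapsto\sqrt{s_0^2+s^2}$ for some $s_0\ge1$. By polarization, each derivative of $\rho$ of positive order is bounded by a constant that depends only on that order. Thus Assumptions 1, 3 and 4 hold with a constant $K_p$ independent of $d$, $m$ and the tolerances.

**Random data.** Let $x$ be uniform on $[0,1]$, and divide this interval into $2N'^2$ equal cells. Draw independently:

- a uniform direction $\theta\in\mathbb S^{d-1}$;
- a uniform sign $\omega\in\{\pm1\}$;
- a uniform vector in $\mathbb S^{m-1}$ for each cell.

Write $s(x)$ for the vector of the cell containing $x$.

Let $\mu$ be the uniform law on $m\times d$ matrices with orthonormal rows. Let $\mu_{\theta,s}$ be this law conditioned on $A\theta/\|A\theta\|=s$. By left invariance, the direction of $A\theta$ is uniform and independent of its length. Hence averaging $\mu_{\theta,s}$ over a uniform $s$ returns $\mu$, for every $\theta$.

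The map $A\mapsto A(2\theta\theta^\top-I)$ preserves $\mu$, fixes $A\theta$, and negates $A$ on $\theta^\perp$. The mean of $\mu_{\theta,s}$ is therefore $\beta s\theta^\top$, where $\beta=\mathbb E_\mu\|A\theta\|$. The moments of a random projection are
$$\mathbb E\|A\theta\|^2=\frac md,\qquad\mathbb E\|A\theta\|^4=\frac{m(m+2)}{d(d+2)}\le3\Big(\frac md\Big)^2 .$$
Hölder's inequality then gives
$$\frac m{3d}\le\beta^2\le\frac md.\tag{10}$$

Let $\mathbb P=\mathbb Q$. Given $x$, the label has one of two forms, each with probability $1/2$:
$$(A,0,0)\ \text{ with }A\sim\mu_{\theta,s(x)},\qquad\text{or}\qquad\big(0,\ \omega\delta_1s(x),\ -\omega\delta_2s(x)\big).$$
Taking conditional means gives
$$h^\star_\lambda(x)=\tfrac12\big(\beta\,\theta^\top\varphi(\lambda)+\omega\delta_1\big)s(x).$$
This has norm at most $1$, so all five assumptions hold. Since $\mathbb E[b'\mid x]=-\frac12\omega\delta_2s(x)$, the outer objective is
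$$\mathcal F_{\theta,\omega}(\lambda)=\rho(\lambda)+\tfrac18\big(\beta\,\theta^\top\varphi(\lambda)+\omega\delta\big)^2+\text{const}.$$

**No point is nearly stationary for both signs.** The gradient is
$$\nabla\mathcal F_{\theta,\omega}=\varphi+\tfrac{\beta^2}4(\theta^\top\varphi)\,\nabla^2\rho\,\theta+\omega\,\tfrac{\beta\delta}4\,\nabla^2\rho\,\theta .$$
The eigenvalues of $\nabla^2\rho$ lie in $[\rho^{-3},1]$. Averaging over $\omega$ removes the cross term, so
$$\frac12\sum_{\omega=\pm1}\|\nabla\mathcal F_{\theta,\omega}(\lambda)\|^2\ \ge\ \frac9{16}\|\varphi(\lambda)\|^2+\frac{\beta^2\delta^2}{16\rho(\lambda)^6}\ \ge\ \frac{\beta^2\delta^2}{128}.\tag{11}$$
The last step uses the second term when $\|\lambda\|\le1$, and the first term otherwise.

**Oracle.** Call $\lambda$ *silent* if $\beta|\theta^\top\varphi(\lambda)|\le\delta_1$. This condition does not involve $\omega$. The oracle returns $(0,0)$ at silent points and the exact pair elsewhere.

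At a silent point, the inner suboptimality is $\frac12\|h^\star_\lambda\|_{\mathcal H}^2\le\epsilon_{\rm in}/2$. The adjoint objective at $\hat h=0$ is $\frac12\|a\|_{\mathcal H}^2+\frac12\omega\delta_2\langle a,s\rangle_{\mathcal H}$, so $\hat a=0$ has suboptimality $\epsilon_{\rm adj}/8$. The oracle thus meets both tolerances at every $\lambda$.

**The data reveal neither $\theta$ nor $\omega$.** Draw all $N'$ samples in advance. Let $\Xi$ consist of these samples and the learner's random seed. Let $\mathsf D$ be the event that the sampled inputs lie in distinct cells. This event is independent of $(\theta,\omega,s)$, and a union bound gives $\Pr(\mathsf D)\ge3/4$.

Condition on $\theta$, on $\omega$, and on inputs satisfying $\mathsf D$. The relevant cell vectors are independent and uniform, so the labels are independent. With equal probabilities, each label is either $(A,0,0)$ with $A\sim\mu$, or $(0,\delta_1s',-\delta_2s')$ with $s'$ uniform. This law does not depend on $(\theta,\omega)$. Hence, given $\mathsf D$, the variables $\Xi$, $\theta$ and $\omega$ are independent.

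**The calls are silent with constant probability.** Consider the virtual run in which every call is answered by $(0,0)$. Its at most $N$ query points, and its played points, are functions of $\Xi$. Let $\mathsf S$ be the event that all virtual query points are silent. It depends only on $(\Xi,\theta)$. On $\mathsf S$, induction over the calls shows that the actual run equals the virtual run.

For a fixed vector $e$ with $\|e\|\le1$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives $\Pr(|\theta^\top e|>a)\le2\exp(-da^2/2)$ for every $a>0$. By (10) and the choice of $d_0$,
$$\Pr(\mathsf S^c\mid\mathsf D)\le2N\exp\Big(-\frac{d\,\epsilon_{\rm in}}{2\beta^2}\Big)\le2N\exp\Big(-\frac{d^2\epsilon_{\rm in}}{2m}\Big)\le\frac12 .$$

**Conclusion.** The event $\mathsf D\cap\mathsf S$ has probability at least $3/8$. On this event, given $(\Xi,\theta)$, the played points are fixed and $\omega$ is still uniform. By (10) and (11), every $t$ satisfies
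$$\mathbb E\|\nabla\mathcal F_{\theta,\omega}(\lambda_t)\|^2\ge\frac38\cdot\frac{\beta^2\delta^2}{128}\ge\frac{\bar\epsilon}{1024}\cdot\frac m{d_0}.$$
Finally,
$$\frac m{d_0}\ge\min\Big\{1,\sqrt{\frac{m\epsilon_{\rm in}}{8\log4N}}\Big\},\qquad1024\sqrt8<3000 .$$
Summing over $t\ge w$ proves the bound on average over $(\theta,\omega,s)$. It therefore holds for some fixed realization. ∎

### B.3 Proof of Theorem 5.3

The losses will use only the first coordinate of $\lambda$, so take $d=1$. Use the cells and the sign $\omega$ from B.2, but now give each cell an independent uniform sign $s(x)$. Given $x$, the label $(b,b')$ equals $(\delta_1s(x),0)$ or $(0,\omega s(x))$, with equal probabilities. With $e_1$ the first basis vector of $\mathbb R^m$, set
$$\ell_{in}=\tfrac12\|v-be_1\|^2,\qquad\ell_{out}=\sqrt{1+\lambda^2}+b'\,\delta_1^2\sin(\lambda/\delta_1)\sin^3(\pi v_1/\delta_1).$$

The outer loss is nonnegative, and its first two derivatives are bounded by an absolute constant. Also $h^\star_\lambda(x)=\frac12\delta_1s(x)e_1$. The problem therefore belongs to $\mathcal C_2(K)$ for an absolute constant $K$, and its objective is
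$$\mathcal F_\omega(\lambda)=\sqrt{1+\lambda^2}+\tfrac12\omega\,\delta_1^2\sin(\lambda/\delta_1).$$

Let the oracle always return $(0,0)$. The inner suboptimality is $\epsilon_{\rm in}/8$. The adjoint suboptimality is zero, because $\partial_v\ell_{out}$ vanishes at $v=0$. The calls thus carry no information.

As in B.2, given the event $\mathsf D$, the samples are independent of $\omega$, and hence so are the played points. For every $\lambda$,
$$\frac12\sum_{\omega=\pm1}\mathcal F_\omega'(\lambda)^2=\frac{\lambda^2}{1+\lambda^2}+\frac{\delta_1^2}4\cos^2(\lambda/\delta_1)\ \ge\ \frac{\epsilon_{\rm in}}{16}.$$
Here we use the first term when $|\lambda|\ge\delta_1$, and $\cos^2 1>1/4$ otherwise. Multiplying by $\Pr(\mathsf D)\ge3/4$, summing over $t\ge w$, and fixing a realization of $(\omega,s)$ completes the proof. ∎
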